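# Large Covariance Estimation in Approximate Factor Models under Slow Strong Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fan, Liao and Mincheva (2013) obtained convergence rates for their POET estimator under exponential tails and exponentially decaying strong mixing coefficients. We replace the sample covariance in POET by an iterated median of block averages and obtain their conclusions under finite moments and polynomial strong mixing. The dimension $p$ may grow like any power of the sample size $T$. More generally, if the mixing coefficients are of order $e^{-\phi(n)}$, the minimax rate is governed by an effective sample size $T_*$ that solves $\int_{T_*}^T\phi(t)\,dt/t\asymp\log p$. Our upper and lower bounds match up to the constant in this equation. Under polynomial mixing, the rate for independent data is attainable if and only if $p$ is polynomial in $T$, and consistency is lost when $\log p$ reaches the order $(\log T)^2$. Under mixing of order $\exp(-Cn^\gamma)$ with $\gamma<1$, both limits occur at $\log p\asymp T^\gamma$.

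## 1 Introduction

Large panels of economic and financial series are dependent across units and over time. The cross-sectional dependence is often described by an approximate factor model
$$y_t=Bf_t+u_t,\qquad t=1,\dots,T.\tag{1.1}$$
Only $y_t\in\mathbb R^p$ is observed. The $K$ factors $f_t$ have identity covariance and are uncorrelated with $u_t$, so the covariance of $y_t$ is $\Sigma=BB'+\Sigma_u$. The sparsity of $\Sigma_u=(\sigma_{u,ij})$ is measured by
$$m_p=\max_{i\le p}\sum_{j\le p}|\sigma_{u,ij}|^q,\qquad q\in[0,1),$$
with $0^0=0$.

The POET estimator of Fan, Liao and Mincheva (2013), henceforth FLM, removes the leading principal components of the sample covariance and thresholds the remainder. Their Theorems 3.1 and 3.2 give the spectral norm rate
$$m_p\Big(\sqrt{\tfrac{\log p}{T}}+\tfrac1{\sqrt p}\Big)^{1-q}\tag{1.2}$$
for $\Sigma_u$, $\Sigma_u^{-1}$ and $\Sigma^{-1}$. They assume exponential tails and strong mixing coefficients $\alpha(n)\le\exp(-Cn^{r_3})$. They also need $T=o(p^2)$ and $\log p=o(T^a)$ for an exponent $a<\min(r_3,1)/6$.

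For independent data, much more is known. Liao (2016) states that $1/\sqrt p$ can be replaced by $1/p$, which leads to the minimax rate of Cai and Zhou (2012). Fan, Liu and Wang (2018) and Fan, Wang and Zhong (2018) handle heavy tails by applying POET to a robust pilot estimator, an idea we also use.

Slowly decaying serial dependence is less well understood. Chen, Xu and Wu (2013) work with functional dependence measures, and Fan, Masini and Medeiros (2023) allow polynomial strong mixing. Under finite moments, their bounds contain powers of $p$. Robustness to heavy tails does not by itself remove such powers. With polynomial mixing, the tail bound for one entry decays only like a power of $T$ even for bounded data (Rio, 2017, Chapter 6). A union bound then confines $p$ to a power of $T$ fixed by the mixing exponent.

We show that this restriction is unnecessary, and we find the one that takes its place. Suppose that $\alpha(n)=O(e^{-\phi(n)})$. Define
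$$T_*(x)=\min\Big\{\ell\in[1,T]:\int_\ell^T\frac{\phi(t)}t\,dt\le x\Big\},\qquad
\delta_T(\kappa)=\min\Big\{1,\sqrt{\frac{\log p}{T_*(\kappa\log p)}}\Big\}.\tag{1.3}$$
Our estimator has error $O_p\big(m_p(\delta_T(\kappa_2)+1/p)^{1-q}\big)$, and no estimator improves on the order $\min\{1,m_p\delta_T(\kappa_1)^{1-q}\}$. Here $\kappa_1<\kappa_2$ are constants. Under polynomial mixing one may take any $\kappa_1<\log 2$ and any $\kappa_2>2\log2$. To our knowledge, neither the upper bound nor the effect of mixing in the lower bound was known, even without factors.

The upper bound tracks the *number* of badly estimated entries as the time scale grows. This number shrinks by a factor comparable to the mixing coefficient at each doubling of the scale. The tool is the dimension-free covariance inequality of Dehling and Philipp (1982). The estimator combines the median of means (Nemirovsky and Yudin, 1983), the iterated median or remedian (Rousseeuw and Bassett, 1990), and Cantor-type blocking (Merlevède, Peligrad and Rio, 2011). The lower bound uses rare episodes of spurious correlation, with durations spread over all scales above $T_*$.

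Section 2 describes the estimator. Section 3 gives the assumptions and the results, and Section 4 concludes. The proofs are in the appendix.

We write $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_1$ and $\|\cdot\|_{\max}$ for the spectral, Frobenius, maximum column sum and entrywise norms. Also $\|A\|_\Sigma=p^{-1/2}\|\Sigma^{-1/2}A\Sigma^{-1/2}\|_F$. Limits are taken as $p,T\to\infty$, and $c,C$ denote positive constants that do not depend on $p$ or $T$.

## 2 Regularized Covariance Matrix via Iterated Medians

### 2.1 PCA on an entrywise accurate matrix

Let $S$ be a symmetric $p\times p$ matrix and let $\omega>0$. Let $\hat K$ be the number of eigenvalues of $S$ above $p\sqrt\omega$. Collect these eigenvalues in a diagonal matrix $V$, and their orthonormal eigenvectors in $\Xi$. The principal orthogonal complement is $\hat R=S-\Xi V\Xi'$.

**Proposition 2.1.** *Let $B$ and $\Sigma_u$ satisfy Assumptions 3.1 and 3.2(ii) below. Suppose that $\|S-\Sigma\|_{\max}\le C_1\omega$, where $1/p\le\omega\to0$, and put $\Sigma^\circ=\Xi V\Xi'+\Sigma_u$. Then eventually $\hat K=K$ and*
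$$\|\hat R-\Sigma_u\|_{\max}\le C\omega,\qquad \|(\Sigma^\circ)^{-1}-\Sigma^{-1}\|\le C\omega,\qquad\|\Sigma^\circ-\Sigma\|_\Sigma\le C(\omega+\sqrt p\,\omega^2).$$

The main task is therefore to estimate all entries of $\Sigma$ simultaneously.

### 2.2 The iterated median

Fix an odd integer $k$, a depth $D\ge0$, a power of two $M$, and $\gamma\in(0,1)$. Put $c_\gamma=(1-2^{1-1/\gamma})/2$. The mean of a scalar series $x_1,\dots,x_T$ is estimated as follows.

1. Set $n_0=T$ and $n_d=\lfloor n_{d-1}/(2k)\rfloor$. The interval $\{1,\dots,T\}$ has depth $0$. An interval of depth $d-1<D$ contains $2k$ consecutive subintervals of length $n_d$. The $k$ odd-numbered ones are its *children*, of depth $d$.
2. In each interval of depth $D$, place $M$ blocks of length $\lfloor n_D/(2M)\rfloor$, viewed as the ordered leaves of a complete binary tree. Between the two halves of a node at level $e\ge0$ of that tree, leave $\lfloor c_\gamma n_D2^{-e/\gamma}\rfloor$ times unused. These gaps have total length at most $n_D/2$. The *value* of the interval is a median of its $M$ block averages.
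3. The value of any other interval is the median of the values of its children. The estimate is the value of $\{1,\dots,T\}$.

### 2.3 POET with the iterated median

Let $S_{ij}$ be the iterated median of the series $y_{it}y_{jt}$. Form $\Xi$, $V$ and $\hat R=(\hat r_{ij})$ from $S$, using the level $\omega=\omega_T$ of Theorem 3.1. Let $\tau=C_\tau\omega_T$, and let $s_\tau$ be any function with
$$s_\tau(z)=0\ \text{ for }|z|\le\tau,\qquad |s_\tau(z)-z|\le\tau\ \text{ for all }z.$$
The estimator $\hat\Sigma_u$ has diagonal entries $\hat r_{ii}$ and off-diagonal entries $s_\tau(\hat r_{ij})$. Finally,
$$\hat\Sigma=\Xi V\Xi'+\hat\Sigma_u .$$

## 3 Asymptotic Properties

### 3.1 Assumptions

**Assumption 3.1.** $K$ is fixed, $\|B\|_{\max}$ is bounded, and the eigenvalues of $B'B/p$ lie in a fixed compact subset of $(0,\infty)$.

**Assumption 3.2.**

(i) $(f_t,u_t)$ is strictly stationary with mean zero, $Ef_tf_t'=I_K$ and $Ef_tu_t'=0$.

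(ii) $\lambda_{\min}(\Sigma_u)\ge c_1>0$ and $\|\Sigma_u\|_1\le c_2$.

(iii) For some $r>2$, all the moments $E|u_{it}|^{2r}$ and $E|f_{jt}|^{2r}$ are at most $c_3$.

As in FLM, $\alpha(n)$ is the supremum of $|P(A_1\cap A_2)-P(A_1)P(A_2)|$ over $A_1\in\sigma(f_t,u_t:t\le0)$ and $A_2\in\sigma(f_t,u_t:t\ge n)$.

**Assumption 3.3.** $\alpha(n)\le A_0e^{-\phi(n)}$ for a constant $A_0\ge1$ and a fixed nondecreasing function $\phi:[1,\infty)\to(0,\infty)$. Moreover, $\phi(t)/t^\gamma$ is nonincreasing for some $\gamma\in(0,1)$, and $\phi(t)\ge\beta\log t$ for some $\beta>r/(r-2)$.

The inequality $\beta>r/(r-2)$ is the usual condition for a central limit theorem for a single entry of the sample covariance.

**Example 3.1 (polynomial mixing).** If $\alpha(n)=O(n^{-\beta})$, take $\phi(t)=\beta(2+\log t)$ and $\gamma=1/2$.

**Example 3.2 (stretched exponential mixing).** If $\alpha(n)\le\exp(-Cn^\gamma)$ with $\gamma<1$, take $\phi(t)=Ct^\gamma+\log A_0$ with $A_0$ large.

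We have $\int_{T/2}^T\phi(t)\,dt/t\ge\phi(T)/2$ and $\int_\ell^T\phi(t)\,dt/t\le\phi(T)\log(T/\ell)$. Hence
$$T_*(x)\ge T/2\ \text{ if }x\le\phi(T)/2,\qquad T_*(x)=o(T)\ \text{ if }x/\phi(T)\to\infty.\tag{3.1}$$
In Example 3.1, as long as $T_*(x)>1$,
$$(2+\log T_*(x))^2=(2+\log T)^2-2x/\beta .\tag{3.2}$$
In that example, therefore, $T_*(x)\asymp T$ whenever $x=O(\log T)$.

**Tuning.** Suppose that $N$ means are to be estimated; for $S$ we take $N=p^2$. Let $h\ge2$ be a large constant, specified in Appendix A, and set
$$k=2^{h+1}+1,\qquad c_0=c_\gamma^\gamma/(3+\log(16A_0)).$$
If $4\log N\le c_0\phi(T)$, let $D=0$. Otherwise let $D$ be the least integer with
$$(h-1)\sum_{d=2}^D\phi(n_d)>\log N.\tag{3.3}$$
Let $M$ be the largest power of two not exceeding $\min\{4\log N,\ c_0\phi(n_D)\}$.

### 3.2 Convergence of the idiosyncratic covariance

**Theorem 3.1.** *Under Assumptions 3.1–3.3 there are constants $h$ and $\kappa_2$ with the following property. Suppose that*
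$$\omega_T=\delta_T(\kappa_2)+1/p\to0,$$
*and let $C_\tau$ be a sufficiently large constant. Then, with probability tending to one, $\hat K=K$ and*
$$\|\hat\Sigma_u-\Sigma_u\|\le Cm_p\omega_T^{1-q}.$$
*If $m_p\omega_T^{1-q}\to0$, then on the same event $\hat\Sigma_u$ is positive definite and*
$$\|\hat\Sigma_u^{-1}-\Sigma_u^{-1}\|\le Cm_p\omega_T^{1-q}.$$
*In Example 3.1, $\kappa_2$ may be any number greater than $2\log2$.*

### 3.3 Convergence of the full estimator

**Theorem 3.2.** *Under the conditions of Theorem 3.1, with probability tending to one,*
$$\|\hat\Sigma-\Sigma\|_{\max}\le C\omega_T,\qquad\|\hat\Sigma-\Sigma\|_\Sigma\le C\big(\sqrt p\,\omega_T^2+m_p\omega_T^{1-q}\big).$$
*If $m_p\omega_T^{1-q}\to0$, then on the same event $\hat\Sigma$ is positive definite and*
$$\|\hat\Sigma^{-1}-\Sigma^{-1}\|\le Cm_p\omega_T^{1-q}.$$

Both theorems hold uniformly over all laws that satisfy the assumptions with given constants.

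**Remark 3.1.** The assumptions of FLM imply ours, with Example 3.2, $\gamma=\min(r_3,1/2)$ and $\log p=o(\phi(T))$. By (3.1), $\omega_T\asymp\sqrt{\log p/T}+1/p$. So the new estimator satisfies every conclusion of their Theorems 3.1 and 3.2, with $1/p$ in place of $1/\sqrt p$. We do not use exponential tails, their Assumption 3.4(ii)–(iii), or $T=o(p^2)$.

### 3.4 Lower bounds and the admissible dimension

Fix loadings $B$ satisfying Assumption 3.1, and let $m=m(p,T)\ge2$. Let $\mathcal P$ be the class of laws that satisfy Assumptions 3.2 and 3.3 and have $m_p\le m$. We take $c_1\le1/2$, $c_2\ge3/2$, and $c_3$ at least the absolute moment of order $2r$ of $N(0,1)$.

**Theorem 3.3.** *There are constants $\kappa_1,c>0$ with the following property. Put $\delta=\delta_T(\kappa_1)$, and suppose that $p\ge T^{10}$ or $m\delta^{-q}\le p^{1/20}$. Then for each $\Theta\in\{\Sigma_u,\Sigma_u^{-1},\Sigma^{-1}\}$,*
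$$\liminf\ \inf_{\hat\Theta}\ \sup_{P\in\mathcal P}P\Big(\|\hat\Theta-\Theta\|\ge c\min\{1,m\delta^{1-q}\}\Big)\ge\frac12 .$$
*The same holds for estimators of $\Sigma$ and the event $\|\hat\Sigma-\Sigma\|_{\max}\ge c\delta$. In Example 3.1, $\kappa_1$ may be any positive number smaller than $\log2$.*

The next two corollaries follow by inserting (3.1) and (3.2) into the theorems. In both we assume $T=O(p^2)$, so that the term $1/p$ is negligible. We also assume that the *independent-data rate* $m(\log p/T)^{(1-q)/2}$ tends to zero. The statements concern estimation of $\Sigma_u$, $\Sigma_u^{-1}$ and $\Sigma^{-1}$ in spectral norm, uniformly over $\mathcal P$.

**Corollary 3.1.** *Let the mixing be polynomial with exponent $\beta$.*

*(i) The independent-data rate is attainable if and only if $\log p=O(\log T)$.*

*(ii) Suppose that $\log_2p\sim\theta\frac\beta2(\log_2T)^2$ with $\theta>0$, that $m$ is bounded, and let $\varepsilon>0$.*

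- *If $\theta<1/2$, the rate $T^{-(1-q)\sqrt{1-2\theta}/2+\varepsilon}$ is attainable.*
- *If $\theta\le1$, the rate $T^{-(1-q)\sqrt{1-\theta}/2-\varepsilon}$ is not attainable.*
- *If $\theta>1$, no estimator is consistent.*

**Corollary 3.2.** *In Example 3.2, the independent-data rate is attainable if $\log p\le c'T^\gamma$, and no estimator is consistent if $\log p\ge C'T^\gamma$. Here $c',C'>0$ are constants.*

The second assertion uses $\int_1^T\phi(t)\,dt/t=O(T^\gamma)$.

**Remark 3.2.**

1. The lower bound does not rely on heavy tails. In its proof, each series $(u_{it})_t$ is Gaussian white noise. Given a hidden process, the vectors $u_t$ are independent and Gaussian, with unit variances and spectrum in $[1/2,3/2]$. They thus meet the tail and moment conditions of FLM. For $r_3<1$, Corollary 3.2 therefore gives the largest possible order of $\log p$ under their distributional assumptions.
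2. The limit $(\log T)^2$ is specific to strong mixing. Under the stronger condition of absolute regularity, the coupling lemma of Berbee (1979) replaces separated blocks by independent copies for all entries at once. Theorem 3.3 rules out any such reduction under strong mixing.

## 4 Conclusion and Discussion

Once the sample covariance is replaced by an iterated median, the rates of FLM need neither exponential tails nor exponential mixing. The cost of serial dependence is described by the integral in (1.3), to which every time scale contributes.

The two bounds differ in the constant that multiplies $\log p$ in (1.3). Under polynomial mixing the ratio can be brought arbitrarily close to two. It arises because the upper bound controls $p^2$ entries, while the lower bound perturbs a set of only $p^{1+\varepsilon}$ candidate entries. We have not determined the exact exponent in Corollary 3.1(ii). We also do not claim that the term $1/p$ is optimal, and our tuning uses a known bound on the mixing coefficients.

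# APPENDIX

## A Estimating many means under strong mixing

**Theorem A.1.** *Let $x_t\in\mathbb R^N$ be strictly stationary, with $N\to\infty$ and $\max_jE|x_{jt}|^r\le C$. Let its mixing coefficients satisfy Assumption 3.3. There are constants $h,\kappa,C_1$ such that, if $T_*(\kappa\log N)\to\infty$, the iterated medians $\hat x_j$ satisfy*
$$P\Big(\max_{j\le N}|\hat x_j-Ex_{jt}|\le C_1\sqrt{\log N/T_*(\kappa\log N)}\Big)\to1 .$$
*In Example 3.1, $\kappa$ may be any number greater than $\log 2$.*

Let $X$ and $Y$ be real variables, measurable with respect to two $\sigma$-fields with mixing coefficient $\alpha$. We use the standard inequalities (Doukhan, 1994, Section 1.2.2)
$$|\mathrm{cov}(X,Y)|\le4\alpha\|X\|_\infty\|Y\|_\infty,\qquad|\mathrm{cov}(X,Y)|\le8\alpha^{1-2/r}\|X\|_r\|Y\|_r.\tag{A.1}$$
The next lemma is the inequality of Dehling and Philipp (1982), specialized to indicator vectors.

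**Lemma A.1.** *Let $J_1,J_2$ be random subsets of $\{1,\dots,N\}$, measurable with respect to two such $\sigma$-fields. Suppose that $|J_1|,|J_2|\le L$ and $\max_jP(j\in J_1)\le\pi$. Then*
$$E|J_1\cap J_2|\le(\pi+8\alpha)L .$$

*Proof.* Let $X,Y$ be the indicator vectors of $J_1,J_2$, and put $a_{xy}=P(X=x,Y=y)-P(X=x)P(Y=y)$. By (A.1), $|\sum a_{xy}\epsilon_x\epsilon'_y|\le4\alpha$ for all signs $\epsilon_x,\epsilon'_y$. Grothendieck's inequality states that replacing the products of signs by inner products of vectors of norm at most one increases this maximum by a factor less than $2$ (Krivine, 1979). Since $\|X\|,\|Y\|\le\sqrt L$, we get $E\langle X,Y\rangle\le\langle EX,EY\rangle+8\alpha L$. Finally, $\langle EX,EY\rangle\le\pi E|J_2|\le\pi L$. ∎

**Proof of Theorem A.1.** Choose $h$ so large that $k\ge4/c_0$ and $k\ge4(4k)^\gamma$.

*Step 1: the length $n_D$.* Suppose that $D>0$, so that $\phi(T)<4\log N/c_0$. As long as $n_{d-1}\ge2k$, we have $n_{d-1}/n_d\le4k$. For such $d\le D$, the minimality in (3.3) gives
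$$\int_{n_d}^T\frac{\phi(t)}t\,dt\le\log(4k)\sum_{i=0}^{d-1}\phi(n_i)\le\log(4k)\Big\{2\phi(T)+\frac{\log N}{h-1}\Big\}.\tag{A.2}$$
The right side is at most $\kappa\log N$ for $\kappa=(8/c_0+1)\log(4k)$.

In Example 3.1, given $\kappa>\log2$, enlarge $h$ until $\log(4k)/(h-1)<\kappa$. The right side of (A.2) is then either at most $\kappa\log N$ or $O(\log T)$. In the second case $n_d\ge cT$ by (3.2).

In every case $n_d\ge cT_*(\kappa\log N)\to\infty$. By induction, the lengths stay above $2k$ for all $d\le D$. Hence $D$ is finite and
$$n_D\ge cT_*(\kappa\log N).$$
This bound is trivial when $D=0$.

*Step 2: intervals of depth $D$.* By (A.1) and $\beta(1-2/r)>1$, each block average has variance at most $CM/n_D$. Call a block or an interval *bad for $j$* if its average or value differs from $Ex_{jt}$ by more than $C'\sqrt{M/n_D}$. Choose $C'$ so that a block is bad with probability at most $1/200$. Since $M\le4\log N$, it suffices to show that, with probability tending to one, $\{1,\dots,T\}$ is bad for no $j$.

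Fix $j$ and an interval of depth $D$. Consider a node at level $e$ of its binary tree. It contains $b=M2^{-e}$ blocks; let $Y$ be the number of bad ones. We claim that
$$E\exp(4Y)\le\exp(b)/2 .$$
For $b=1$ this holds because $1+\exp(4)/200<\exp(1)/2$. For $b\ge2$, the two halves are at a distance $g\in[c_\gamma n_D2^{-e/\gamma},n_D]$. Therefore
$$\phi(g)\ge c_\gamma^\gamma2^{-e}\phi(n_D)\ge b(3+\log(16A_0)),$$
and $\alpha(g)\le\exp(-3b)/16$. By induction and (A.1),
$$E\exp(4Y)\le\exp(b)/4+4\alpha(g)\exp(4b)\le\exp(b)/2 .$$

A bad interval has at least $M/2$ bad blocks. By Markov's inequality it has probability at most $\exp(-M)$. If $D=0$, then $M>2\log N$ and a union bound finishes the proof. From now on $D>0$, so that $M>c_0\phi(n_D)/2$.

*Step 3: one coordinate at a time.* For an interval $v$, let $J_v$ be the set of $j$ for which $v$ is bad. Let $\pi_d$ be the largest value of $P(j\in J_v)$ at depth $d$. A bad parent has more than $k/2$ bad children, and siblings are at distance at least $n_d$. Hence
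$$\pi_{d-1}\le2^k\{\pi_d^{k/2}+k\alpha(n_d)\}.$$
We show by downward induction that $\pi_d^{k/2}\le e^{-\phi(n_d)}$. For $d=D$ this follows from Step 2 and $k\ge4/c_0$. If it holds for $d$, then
$$\pi_{d-1}\le C_2e^{-\phi(n_d)},\qquad C_2=2^k(1+kA_0).\tag{A.3}$$
For large $T$ this gives $\pi_{d-1}^{k/2}\le e^{-k\phi(n_d)/4}$. The induction closes because $\phi(n_{d-1})\le(4k)^\gamma\phi(n_d)\le k\phi(n_d)/4$.

*Step 4: counting bad coordinates.* Put $N_{D-1}=N$ and
$$N_{d-1}=N_d\,e^{-(h-1)\phi(n_{d+1})},\qquad1\le d\le D-1 .$$
By (3.3), $N_0<1$. Call an interval $v$ of depth $d\le D-1$ *regular* if $|J_v|\le N_d$. Let $\zeta_d$ be the largest probability that an interval of depth $d$ is not regular. Then $\zeta_{D-1}=0$, and we must show that $\zeta_0\to0$.

Put $\tilde J_v=J_v$ if $v$ is regular and $\tilde J_v=\emptyset$ otherwise. Let $R=\phi(n_D)$, which tends to infinity. Fix a parent of depth $d-1$, where $1\le d\le D-1$, and let
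$$\eta=R(C_2+8A_0)e^{-\phi(n_{d+1})}.$$
By (A.3), $\eta\ge R(\pi_d+8\alpha(n_d))$.

Choose $2^h$ of the children and list their sets $\tilde J_v$ in time order. Intersect them in consecutive pairs, and repeat for $h$ rounds. After round $i$, replace by $\emptyset$ any set larger than $\eta^iN_d$. Each intersection involves two sets determined by stretches of time at distance at least $n_d$. Their inclusion probabilities are at most $\pi_d$. By Lemma A.1 and Markov's inequality, each replacement has probability at most $1/R$.

There are at most $2^k$ choices of the children. Thus, outside an event of probability $2^{k+h}/R$, the number of $j$ that lie in at least $2^h$ of the sets $\tilde J_v$ is at most
$$2^k\eta^hN_d\le N_{d-1}.$$
The last inequality holds for large $T$, uniformly in $d$, because $2^k\{R(C_2+8A_0)\}^h\le e^{R}\le e^{\phi(n_{d+1})}$.

If the parent is bad for $j$, then so are at least $2^h+1$ of its children. If at most one child is not regular, then $j$ lies in at least $2^h$ of the sets $\tilde J_v$. Consequently,
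$$\zeta_{d-1}\le k^2\{\zeta_d^2+\alpha(n_d)\}+2^{k+h}/R\le k^2\zeta_d^2+\epsilon_T,$$
where $\epsilon_T=k^2A_0e^{-R}+2^{k+h}/R\to0$. Once $4k^2\epsilon_T\le1$, induction gives $\zeta_d\le2\epsilon_T$ for all $d$. ∎

## B Proofs for Section 2

**Proof of Proposition 2.1.** Put $E=S-BB'$, so that $\|E\|\le\|E\|_1\le Cp\omega$. By Weyl's inequality, $K$ eigenvalues of $S$ are of order $p$ and the others are $O(p\omega)$. Hence $\hat K=K$.

Let $P=\Xi\Xi'$ and $Q=I-P$. From $\Xi=S\Xi V^{-1}$ and $\|S\|_{\max}\le C$ we get $\|\Xi\|_{\max}\le Cp^{-1/2}$. Thus $\|P\|_{\max}\le C/p$ and $\|Q\|_1\le C$. Also $\Xi'BB'\Xi=V-\Xi'E\Xi\succeq cpI$, so $\|(B'\Xi)^{-1}\|\le Cp^{-1/2}$. The identity $QS\Xi=0$ gives $QB=-QE\Xi(B'\Xi)^{-1}$, and therefore $\|QB\|_{\max}\le C\omega$. Since $\hat R=QSQ$,
$$\hat R-\Sigma_u=QBB'Q+Q(S-\Sigma)Q-P\Sigma_u-Q\Sigma_uP .$$
The entries of the four terms are $O(\omega^2)$, $O(\omega)$, $O(1/p)$ and $O(1/p)$. This proves the first bound.

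Let $G=\Sigma^\circ-\Sigma=\Xi V\Xi'-BB'$. It equals $(S-\Sigma)-(\hat R-\Sigma_u)$, so $\|G\|\le Cp\omega$. Let $P_B$ be the projection on the range of $B$, and let $Q_B=I-P_B$. The matrices
$$\Sigma^{-1}BB'=I-\Sigma^{-1}\Sigma_u,\qquad(\Sigma^\circ)^{-1}\Xi V\Xi'=I-(\Sigma^\circ)^{-1}\Sigma_u$$
have bounded norm. Hence
$$\|\Sigma^{-1}P_B\|\le C/p,\qquad\|(\Sigma^\circ)^{-1}P\|\le C/p.\tag{B.1}$$
Since $QGQ_B=0$, we have $G=PG+QGP_B$. It follows that $\|(\Sigma^\circ)^{-1}G\Sigma^{-1}\|\le C\omega$, which is the second bound.

Finally, $Q_B\Xi=Q_BE\Xi V^{-1}$ has norm $O(\omega)$, so $\|Q_BGQ_B\|\le Cp\omega^2$. By (B.1), $\|\Sigma^{-1/2}P_B\|\le Cp^{-1/2}$. Therefore
$$\|\Sigma^{-1/2}G\Sigma^{-1/2}\|\le C(\sqrt p\,\omega+p\omega^2).$$
The rank of $G$ is at most $2K$, and the third bound follows. ∎

## C Proofs for Section 3

### C.1 Proof of Theorems 3.1 and 3.2

Apply Theorem A.1 to the $N=p^2$ series $y_{it}y_{jt}$, and put $\kappa_2=2\kappa$. With probability tending to one, $\|S-\Sigma\|_{\max}\le C\omega_T$, and Proposition 2.1 applies. Choose $C_\tau$ so that $\|\hat R-\Sigma_u\|_{\max}\le\tau/2$ on this event.

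Off-diagonal entries with $|\sigma_{u,ij}|\le\tau/2$ are estimated by zero. All other entries have error at most $3\tau/2$. Since $\sigma_{u,ii}\ge c_1$, every error is eventually at most $3\min(|\sigma_{u,ij}|,\tau)$. Hence
$$\|\hat\Sigma_u-\Sigma_u\|\le\|\hat\Sigma_u-\Sigma_u\|_1\le3m_p\tau^{1-q}.$$
If this tends to zero, the smallest eigenvalues of $\hat\Sigma_u$ and $\hat\Sigma$ are eventually at least $c_1/2$. The bound for $\hat\Sigma_u^{-1}$ follows.

Since $\hat\Sigma-\Sigma^\circ=\hat\Sigma_u-\Sigma_u$, both $\|\hat\Sigma-\Sigma^\circ\|_\Sigma$ and $\|\hat\Sigma^{-1}-(\Sigma^\circ)^{-1}\|$ are at most $Cm_p\tau^{1-q}$. Proposition 2.1 then gives the corresponding bounds of Theorem 3.2. Lastly, $\|\hat\Sigma-S\|_{\max}\le\tau$ gives the entrywise bound. ∎

### C.2 A sparse perturbation that short samples cannot detect

For a symmetric matrix $W$ with $\|W\|\le1/2$, let $L_W^{a}$ be the likelihood ratio of $a$ independent $N(0,I+W)$ vectors with respect to $a$ independent $N(0,I)$ vectors. Let $E_0$ denote expectation under the latter law.

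**Lemma C.1.** *Let $n\to\infty$, and let $s$ be an integer with $1\le s\le n^{1/4}$. Suppose that $0<s\Delta\le1/2$ and $8\ell\Delta^2\le\log n$. There is a distribution $\Pi$ on symmetric matrices of order $2n^3$, invariant under $W\mapsto-W$, with the following properties.*

*(i) $W$ has zero diagonal, entries in $\{0,\pm\Delta\}$, at most $2n$ nonzero rows, and at most $s$ nonzero entries per row. Moreover, $\|W\|\ge s\Delta/20$.*

*(ii) Uniformly in $a\le\ell$,*
$$\iint(E_0L^a_{W_1}L^a_{W_2})^2\,d\Pi(W_1)\,d\Pi(W_2)\le1+o(1).$$

*Proof.* Draw a bipartite graph on $n+n$ vertices, with independent edges of probability $s/(4n)$. Delete every edge that lies on a 4-cycle or has an endpoint of degree above $s$. By Markov's inequality, an edge that is present is deleted with probability at most $1/2+s^3/n$. The number of remaining edges therefore has mean at least $ns/10$. It never exceeds $ns$, so it is at least $ns/20$ with probability at least $1/20$.

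Let $\Gamma$ be the remaining graph, conditioned on this event. For every set $\mathcal E$ of edges,
$$P(\mathcal E\subset\Gamma)\le20(s/n)^{|\mathcal E|}.\tag{C.1}$$
Reserve $n^2$ coordinates for each vertex, and place the vertex at one of them, uniformly and independently. Let $W$ be $\Delta$ times the resulting adjacency matrix, multiplied by one fair random sign. The norm of an adjacency matrix is at least the average degree, which proves (i).

Take two independent draws $W_1,W_2$. Let $n_V$ be the number of vertices placed at the same coordinate in both. Let $n_E$ be the number of common edges after placement. Then $|\mathrm{tr}\,W_1W_2|=2\Delta^2n_E$.

There are no 4-cycles, so each row of $W_1^2$ or $W_2^2$ has squared length at most $2s^2\Delta^4$. Hence
$$\|W_1W_2\|_F^2=\mathrm{tr}(W_1^2W_2^2)\le2s^2\Delta^4n_V\le\Delta^2n_V/2 .$$
For $i\ge2$ we have $|\mathrm{tr}(W_1W_2)^i|\le4^{2-i}\|W_1W_2\|_F^2$. A Gaussian integral now gives
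$$E_0L^a_{W_1}L^a_{W_2}=\det(I-W_1W_2)^{-a/2}\le\exp\{a\Delta^2(n_E+n_V)\}.$$
With $z=n^{1/4}$, the integral in (ii) is thus at most $Ez^{n_E+n_V}$.

Condition on both placements and on the second graph. At most $sn_V$ edges can then be common. Expanding $(1+(z-1))^{n_E}$ and using (C.1), the conditional mean of $z^{n_E}$ is at most $20(1+zs/n)^{sn_V}\le20\cdot2^{n_V}$. It equals one if $n_V=0$. Since $n_V$ is binomial with parameters $2n$ and $n^{-2}$,
$$Ez^{n_E+n_V}\le1+20\{(1+2z/n^2)^{2n}-1\}=1+o(1).\qquad∎$$

### C.3 A mixing process with long episodes

Put $\kappa_0=\log2$ in Example 3.1, and $\kappa_0=1/2$ in general. In both cases,
$$\int_{j/2}^j\phi(t)\,dt/t\ge(\kappa_0-o(1))\phi(j)\qquad\text{as }j\to\infty .$$
Fix $\lambda>1/\kappa_0$. Let $\ell\to\infty$ with $\ell<T$, and take $\Pi$ from Lemma C.1. Define
$$\Psi(x)=\lambda\int_\ell^{\max(x,\ell)}\frac{\phi(t)}t\,dt,\qquad\vartheta=e^{-8\phi(2T)}.$$
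Set $\bar w_j=\vartheta e^{-\Psi(j)}$ for $1\le j\le2T$, set $\bar w_{2T+1}=0$, and put $w_j=\bar w_j-\bar w_{j+1}$.

Tile the time axis by independent *words*. With probability $1-\vartheta$ a word is *blank*: it has length one and label $0$. With probability $w_j$ it is an *episode* of length $j$, with an independent label $W\sim\Pi$. The mean length $\mu$ of a word lies in $[1,1+2T\vartheta]$. We use the stationary version of the tiling, in which a word starts at any given time with probability $1/\mu$.

Given the tiling, let the vectors $X_t\sim N(0,I+W_t)$ be independent, where $W_t$ is the label of the word covering $t$. Then $(X_t)$ is strictly stationary. By the symmetry of $\Pi$, its covariance matrix is $I$.

Let $\rho(g)$ be the largest correlation between a function of $(X_t)_{t\le0}$ and a function of $(X_t)_{t\ge g}$.

**Lemma C.2.** *For large $T$, $\rho(g)\le e^{-\phi(g)}$ for all $g\ge1$.*

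*Proof.* Let $Z_t$ record the length and label of the word covering $t$, and the position of $t$ in that word. This is a stationary Markov chain. The probability $\pi$ that a given time lies in an episode is at most $2T\vartheta\le e^{-7\phi(2T)}$. Let $\mathcal S$ be the event that $0$ and $g$ lie in the same episode.

*Step 1: reduction to a single episode.* Let $\bar F=\bar F(Z_0)$ and $\bar H=\bar H(Z_g)$ have second moments at most one. We claim that
$$|\mathrm{cov}(\bar F,\bar H)|\le|E[\bar F\bar H;\mathcal S]|+C\sqrt\pi.\tag{C.2}$$
The values of $\bar F$ and $\bar H$ on the blank state are bounded by $2$, and the indicator of that state has variance at most $\pi$. At a cost of $C\sqrt\pi$ we may therefore set both values to zero. Then $E|\bar F|,E|\bar H|\le\sqrt\pi$.

Off $\mathcal S$, the joint law of $(Z_0,Z_g)$ is at most $\mu$ times the product of its marginals. Indeed, given $Z_0$, a later word starts at a prescribed time with probability at most $1$, in place of $1/\mu$. Hence $E[|\bar F\bar H|;\mathcal S^c]\le2\pi$, and (C.2) follows.

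*Step 2: the case $g\ge2T$.* Here $\mathcal S$ is empty. By (C.2), the $2T$-step transition operator has norm at most $C\sqrt\pi\le e^{-2\phi(2T)}$ on centered square-integrable functions. Since $\phi(t)/t$ is nonincreasing, the Markov property gives
$$\rho(g)\le e^{-2\lfloor g/(2T)\rfloor\phi(2T)}\le e^{-\phi(g)}.$$

*Step 3: the case $g<2T$.* Let $F$ be a function of $(X_t)_{t\le0}$ and $H$ a function of $(X_t)_{t\ge g}$, with $EF^2=EH^2=1$. Their covariance equals that of $\bar F=E[F|Z_0]$ and $\bar H=E[H|Z_g]$.

On an episode, $\bar F$ depends only on the label $W$ and the number $a$ of times $t\le0$ in the episode. Likewise, $\bar H$ depends only on $W$ and the number $b$ of times $t\ge g$ in the episode. Let $F_a$ and $H_b$ be the norms of $\bar F(a,\cdot)$ and $\bar H(b,\cdot)$ in $L^2(\Pi)$. Then
$$\sum_a\bar w_aF_a^2\le2,\qquad\sum_b\bar w_bH_b^2\le2,\qquad|E[\bar F\bar H;\mathcal S]|\le\sum_{a,b\ge1}w_{a+b+g-1}F_aH_b.\tag{C.3}$$

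We first show that $F_a\le2$ for $a\le\ell$. Let $E^*$ denote expectation given that the times $1-a,\dots,0$ are all blank. This event has probability at least $1/2$, so $E^*F^2\le2$. Also $\bar F(a,W)=E^*[FL_W^a]$, where $L_W^a$ is evaluated at $X_{1-a},\dots,X_0$. For $\chi$ of norm one in $L^2(\Pi)$, two applications of the Cauchy–Schwarz inequality and Lemma C.1(ii) give
$$\Big(\int\chi(W)\bar F(a,W)\,d\Pi\Big)^2\le2\iint\chi(W_1)\chi(W_2)\,E_0L^a_{W_1}L^a_{W_2}\,d\Pi\,d\Pi\le4 .$$
In the same way, $H_b\le2$ for $b\le\ell$.

By (C.3), $w_{a+b+g-1}H_b\le\bar w_bH_b\le\sqrt{2\vartheta}$, and similarly for $F_a$. So the terms of the last sum in (C.3) with $\min(a,b)\le\ell$ add up to at most $CT^2\sqrt\vartheta\le Ce^{-2\phi(2T)}$.

For the other terms, fix $j=a+b+g-1$, which exceeds $\max(g,2\ell)$. The function $\Psi$ is increasing and concave on $[\ell,\infty)$, so $\Psi(a)+\Psi(b)\le2\Psi(j/2)$. By (C.3) and the Cauchy–Schwarz inequality, the terms with this $j$ add up to at most
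$$2\,\frac{w_j}{\bar w_j}\,e^{-\{\Psi(j)-\Psi(j/2)\}}\le2\,\frac{w_j}{\bar w_j}\,e^{-(1+\epsilon')\phi(j)}.$$
Here $\epsilon'>0$ is a constant, which exists because $\lambda\kappa_0>1$.

For $j<2T$ we have $w_j/\bar w_j\le\lambda\phi(j)/j$, and for $j=2T$ the ratio is one. Since $\phi(j)\ge\log j$, the sum over $j$ is at most
$$2e^{-\phi(g)}\Big\{\lambda\sum_{j>2\ell}\frac{\phi(j)}je^{-\epsilon'\phi(j)}+e^{-\epsilon'\phi(2T)}\Big\}=o(1)\,e^{-\phi(g)},$$
uniformly in $g$. Together with (C.2), this proves the lemma. ∎

### C.4 Proof of Theorem 3.3

Fix $\kappa'\in(0,\kappa_0)$. Choose $\lambda>1/\kappa_0$ and $\epsilon>0$ with $\lambda\kappa'=1-5\epsilon$. Put $\kappa_1=\kappa'$ in Example 3.1, and $\kappa_1=\min(\kappa',\epsilon/32)$ in general. Let
$$\ell=\lceil\delta^{-2}\log p\rceil,\qquad s=\big\lfloor\min\{(m-1)\delta^{-q},\delta^{-1}\}\big\rfloor,\qquad\Delta=c_*\delta,$$
where $c_*\le1/2$ is a small constant. Then $1\le s\le\min(\sqrt T,p^{1/20})$ and
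$$1+s\Delta^q\le m,\qquad c\min\{1,m\delta^{1-q}\}\le s\Delta\le1/2 .$$
So for every $W$ from Lemma C.1, padded with zeros, $\Sigma_u=I+W$ satisfies Assumption 3.2(ii) and has $m_p\le m$.

Throughout, the factors are i.i.d. $N(0,I_K)$ and independent of the errors. Unused coordinates of $u_t$ are independent standard Gaussian white noise. We construct a null law in $\mathcal P$ with $\Sigma_u=I$, and alternatives in $\mathcal P$ with $\Sigma_u=I+W$. We then show that the law of the sample under a mixture of the alternatives is within $o(1)$ of its null law in total variation.

*Case 1: $\epsilon\log p<16\phi(T)$ or $\ell\ge T$.* By (3.1) and (3.2), $\ell\ge cT$. For small $c_*$, Lemma C.1 applies with $n=\lfloor p^{1/4}\rfloor$ and with $T$ in place of $\ell$. Let the $u_t$ be i.i.d. $N(0,I)$ under the null and i.i.d. $N(0,I+W)$ under the alternatives, with $W\sim\Pi$. By Lemma C.1(ii), the $\chi^2$ divergence of the mixture from the null tends to zero.

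*Case 2: $\epsilon\log p\ge16\phi(T)$ and $\ell<T$.* Take $n=\lfloor p^\epsilon\rfloor$. Then $s\le\sqrt T\le p^{\epsilon/32}$, so Lemma C.1 applies for small $c_*$. Form $G=\lfloor p/(2n^3)\rfloor$ disjoint groups of $2n^3$ coordinates.

Under the null, the groups carry independent copies of the process of Section C.3. Under the alternative $(i,W)$, group $i$ instead carries i.i.d. $N(0,I+W)$ vectors. For independent processes, the maximal correlation coefficient of the joint process is the largest of the individual coefficients (Witsenhausen, 1975; Bradley, 2005, Section 5). It also dominates the strong mixing coefficient. By Lemma C.2, all these laws belong to $\mathcal P$.

Under the null, call a group *covered* if a single episode contains $\{1,\dots,T\}$. Since $\ell\ge T_*(\kappa_1\log p)$, we have $\Psi(T)\le(1-5\epsilon)\log p$. Also $8\phi(2T)\le\epsilon\log p$. A group is therefore covered with probability
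$$\pi_T\ge\bar w_T/2\ge p^{-1+4\epsilon}/2,$$
and $G\pi_T\to\infty$.

Given that group $i$ is covered, the sample has exactly the law of the alternative $(i,W)$ averaged over $W\sim\Pi$. Now average over a uniformly chosen $i$. The resulting mixture is the law of the sample when the null is reweighted by $U/EU$, where $U\sim\mathrm{Bin}(G,\pi_T)$ counts the covered groups. Its total variation distance from the null is at most
$$E|U/EU-1|\le(G\pi_T)^{-1/2}\to0 .$$

*Separation.* Let $\Sigma_0=BB'+I$ and $\Sigma_1=\Sigma_0+W$. Then $\|\Sigma_1-\Sigma_0\|_{\max}=\Delta$, $\|W\|\ge s\Delta/20$, and $\|(I+W)^{-1}-I\|\ge\frac23\|W\|$.

For the precision matrices, let $v$ be a unit vector with $Wv=\xi v$ and $|\xi|=\|W\|$. It has at most $2n$ nonzero coordinates, so $\|B'v\|\le C\sqrt n$. By (B.1), $\|\Sigma_i^{-1}BB'v\|\le C\sqrt{n/p}\to0$ for $i=0,1$. Hence, in Euclidean norm,
$$\Sigma_0^{-1}v=v+o(1),\qquad\Sigma_1^{-1}v=v/(1+\xi)+o(1).$$
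It follows that
$$\|\Sigma_0^{-1}-\Sigma_1^{-1}\|\ge|v'\Sigma_0^{-1}W\Sigma_1^{-1}v|\ge(2/3-o(1))\|W\|.$$

For each of the three targets, every alternative is thus at distance at least $c\min\{1,m\delta^{1-q}\}$ from the null. For $\Sigma$, the entrywise distance is $c_*\delta$. Given an estimator, reject the null when the estimate is at least half this distance from the null value. The error probabilities of this test under the null and under the mixture add up to at least $1-o(1)$. Either error forces an estimation error of at least half the distance. ∎

## References

Berbee, H. (1979). *Random Walks with Stationary Increments and Renewal Theory*. Mathematical Centre Tracts 112, Amsterdam.

Bradley, R. C. (2005). Basic properties of strong mixing conditions. A survey and some open questions. *Probab. Surv.* **2**, 107–144.

Cai, T. T. and Zhou, H. H. (2012). Optimal rates of convergence for sparse covariance matrix estimation. *Ann. Statist.* **40**, 2389–2420.

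Chen, X., Xu, M. and Wu, W. B. (2013). Covariance and precision matrix estimation for high-dimensional time series. *Ann. Statist.* **41**, 2994–3021.

Dehling, H. and Philipp, W. (1982). Almost sure invariance principles for weakly dependent vector-valued random variables. *Ann. Probab.* **10**, 689–701.

Doukhan, P. (1994). *Mixing: Properties and Examples*. Springer, New York.

Fan, J., Liao, Y. and Mincheva, M. (2013). Large covariance estimation by thresholding principal orthogonal complements (with discussion). *J. R. Stat. Soc. B* **75**, 603–680. Results are numbered as in arXiv:1201.0175.

Fan, J., Liu, H. and Wang, W. (2018). Large covariance estimation through elliptical factor models. *Ann. Statist.* **46**, 1383–1414.

Fan, J., Masini, R. and Medeiros, M. C. (2023). Bridging factor and sparse models. *Ann. Statist.* **51**, 1692–1717.

Fan, J., Wang, W. and Zhong, Y. (2018). An $\ell_\infty$ eigenvector perturbation bound and its application to robust covariance estimation. *J. Mach. Learn. Res.* **18**(207), 1–42.

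Krivine, J.-L. (1979). Constantes de Grothendieck et fonctions de type positif sur les sphères. *Adv. Math.* **31**, 16–30.

Liao, Y. (2016). A note on choosing the threshold for large covariance estimations in factor models. arXiv:1608.08318.

Merlevède, F., Peligrad, M. and Rio, E. (2011). A Bernstein type inequality and moderate deviations for weakly dependent sequences. *Probab. Theory Related Fields* **151**, 435–474.

Nemirovsky, A. S. and Yudin, D. B. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley, New York.

Rio, E. (2017). *Asymptotic Theory of Weakly Dependent Random Processes*. Springer, Berlin.

Rousseeuw, P. J. and Bassett, G. W. (1990). The remedian: a robust averaging method for large data sets. *J. Amer. Statist. Assoc.* **85**, 97–104.

Witsenhausen, H. S. (1975). On sequences of pairs of dependent random variables. *SIAM J. Appl. Math.* **28**, 100–113.
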